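\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Sparse sign matrices and the Grothendieck--H\"older inequality]{Sparse sign matrices and the Grothendieck--H\"older inequality with exponents on one side of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Friedland, and Lim showed that Grothendieck's inequality is the only dimension-free bound on a $(p,q,r)$-norm of the matrix multiplication tensor $\mu_{l,m,n}$. We study the growth of these norms when $p,q,r$ are all larger than $2$ or all smaller than $2$. We determine it, up to constants depending on the exponents, for all $l,m,n$ outside an explicit window. The window is empty if two exponents coincide or if one of them is $1$ or $\infty$. The examples that attain our bounds are built from sparse random sign matrices.

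Two consequences need no restriction on the dimensions. If $p,q,r$ all lie in $(1,2)$ or all lie in $(2,\infty)$, and $\alpha$ and $\beta$ are the least and greatest distances of $1/p,1/q,1/r$ from $1/2$, then
\[
\sup_{m,n}\|\mu_{l,m,n}\|_{p,q,r}\asymp l^{\,1-|1/q-1/2|(1-\alpha/\beta)}.
\]
We also obtain the order of the largest ratio of the projective to the injective norm on $\ell_u^l\otimes\ell_v^n$ throughout the mixed range $u<2<v$.
\end{abstract}

\maketitle

\section{Introduction}

Grothendieck's inequality bounds the trace of a product of three matrices by the product of three operator norms. Let $\F=\R$ or $\mathbb{C}$, let $\|X\|_{p,q}$ be the norm of a matrix $X$ as an operator from $\ell_p$ to $\ell_q$, and let $p^*$ be the H\"older conjugate of $p$. Zhang, Friedland, and Lim \cite{ZFL} attached to the Strassen matrix multiplication tensor $\mu_{l,m,n}$ the norms
\begin{equation}\label{eq:norm}
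\|\mu_{l,m,n}\|_{p,q,r}=\max_{X,Y,M\ne0}\frac{|\tr(XMY)|}{\|X\|_{p,q}\|Y\|_{q,r}\|M\|_{r,p}},
\qquad
\ell_p^m\xrightarrow{\;X\;}\ell_q^l\xrightarrow{\;Y\;}\ell_r^n\xrightarrow{\;M\;}\ell_p^m .
\end{equation}
The supremum of the $(1,2,\infty)$-norm over all dimensions is Grothendieck's constant $K_G^\F$. They proved that this triple and its cyclic permutations are the only ones with a finite supremum. For general triples they gave the \emph{Grothendieck--H\"older inequality}
\begin{equation}\label{eq:GH}
l^{-\bar q}\,m^{-\bar p}\,n^{-\bar r}\le\|\mu_{l,m,n}\|_{p,q,r}\le K_G^\F\, l^{\bar q}\,m^{1-1/p}\,n^{1/r}.
\end{equation}
Here and below,
\[
\bar u\coloneqq|1/u-1/2|,\qquad d\coloneqq\min(l,m,n).
\]
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the exponents.

How far can \eqref{eq:GH} be improved? Santos and Serrano-Rodr\'iguez \cite{SS} answered this on the line $(1,q,\infty)$. There the norm has order $d^{\bar q}$, so only the smallest dimension matters.

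When two exponents coincide, the question is about tensor norms. Let $\rho(E,F)$ be the largest ratio of the projective to the injective norm on $E\otimes F$, a quantity that also compares global and local strategies in XOR games \cite{ALPSW}. Then $\|\mu_{l,l,n}\|_{q,q,r}=\rho(\ell_{q^*}^l,\ell_r^n)$. Bonet, Defant, Peris, and Ramanujan \cite{BDPR} found the order of $\rho(\ell_u^l,\ell_v^n)$ for $l=n$. For independent dimensions, N\'u\~nez-Alarc\'on, Pellegrino, and Santos \cite{NPS} found it when $u$ and $v$ are on the same side of $2$, and gave estimates in the \emph{mixed range} $u<2<v$; see also the account in \cite{GMR}. Because of the conjugation, the mixed range is the one where the exponents in \eqref{eq:norm} are on the same side of $2$. Its limit $n\to\infty$ goes back to Gluskin, Pietsch, and Puhl \cite{GPP}, who used sparse sign vectors to compute the cost of factoring the identity of $\ell_q^l$ through $L_r$.

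We will treat three exponents on the same side of $2$, in finite dimensions. By the symmetries in Lemma~\ref{lem:simple}, we may assume that $2<p,q\le r$. The answer is expressed through a \emph{critical density}. For $2<q\le r\le\infty$ and $d\le n$, put
\begin{equation}\label{eq:delta}
\delta_{q,r}(d,n)\coloneqq\min\Bigl\{d^{-\bar q/\bar r},\ \frac1d\Bigl(\frac nd\Bigr)^{q^*/(r-q^*)}\Bigr\}\in[1/d,1].
\end{equation}
It equals $1/d$ if $n=d$, if $q=r$, or if $r=\infty$.

\begin{theorem}\label{thm:main}
Let $2<p,q\le r\le\infty$ and $l,m,n\in\mathbb N$.
\begin{enumerate}[\upshape(i)]
\item If $d=n$, or $d=l$ and $p\le q$, or $d=m$ and $q\le p$, then
\[
\|\mu_{l,m,n}\|_{p,q,r}\asymp d^{\,1-\max(0,\,1/q-1/p)}\,\delta_{q,r}(d,n)^{1/p-1/r}.
\]
\item If $d=l$ and $q<p\le r<\infty$, then
\[
\|\mu_{l,m,n}\|_{p,q,r}\lesssim d\,\delta_{q,r}(d,n)^{1/q-1/r},
\]
and the two sides have the same order if $m\ge\min(n,d^{1+p/2})$.
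\item If $d=m$ and $p<q\le r<\infty$, then
\[
\|\mu_{l,m,n}\|_{p,q,r}\lesssim d\,\delta_{p,q}(d,l)^{(\bar q/\bar r)(1/p-1/r)},
\]
and the two sides have the same order if $n\ge d^{1+r/2}$.
\end{enumerate}
\end{theorem}

Part (i) applies in particular whenever the two smaller dimensions are equal. For instance, for all $n\ge d$,
\[
\|\mu_{d,d,n}\|_{3,3,6}\asymp\min\bigl(d^{7/9}n^{1/18},\,d^{11/12}\bigr).
\]
In this example identity matrices give $d^{5/6}$, and the upper bound in \eqref{eq:GH} is $K_G^\F d^{5/6}n^{1/6}$.

The Grothendieck constant of order $l$ is the supremum of the $(1,2,\infty)$-norm over $m$ and $n$. Our first corollary gives the order of its analogues.

\begin{corollary}[Constants of order $l$]\label{cor:order}
Let $p,q,r$ all lie in $[1,2)$ or all lie in $(2,\infty]$. Put $\alpha=\min(\bar p,\bar q,\bar r)$ and $\beta=\max(\bar p,\bar q,\bar r)$. If $\beta<1/2$, then
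\[
\sup_{m,n\in\mathbb N}\|\mu_{l,m,n}\|_{p,q,r}\asymp l^{\,1-\bar q(1-\alpha/\beta)}.
\]
If $\beta=1/2$, then $\|\mu_{l,m,n}\|_{p,q,r}\asymp d^{\,1-(\beta-\alpha)}$ for all $l,m,n$.
\end{corollary}

For $\beta<1/2$, the best bound in terms of $d$ alone therefore has order $d^{1-(\alpha/\beta)(\beta-\alpha)}$, whereas square matrices give exactly $d^{1-(\beta-\alpha)}$ by Lemma~\ref{lem:exact}. Unless $p=q=r$, the smallest dimension does not determine the order of the norm, in contrast to \cite{SS}.

\begin{corollary}[The mixed range]\label{cor:rho}
Let $2<q\le r\le\infty$, $l,n\in\mathbb N$, and $d=\min(l,n)$. Then
\[
\rho(\ell_{q^*}^l,\ell_r^n)\asymp d\,\delta_{q,r}(d,n)^{1/q-1/r}.
\]
\end{corollary}

Since $\rho(E,F)=\rho(F,E)=\rho(E^*,F^*)$, this covers $\rho(\ell_u^l,\ell_v^n)$ for all $u<2<v$ and all $l,n$. With Lemma~\ref{lem:simple}, these statements give the order of $\|\mu_{l,m,n}\|_{p,q,r}$ for all $2<p,q\le r\le\infty$ except in the window
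\begin{equation}\label{eq:window}
\begin{aligned}
&q<p<r<\infty,\quad l<m<\min(n,l^{1+p/2});\quad\text{or}\\
&p<q<r<\infty,\quad m<l,\quad m<n<m^{1+r/2}.
\end{aligned}
\end{equation}
There we have upper and lower bounds that in general do not match.

Theorem~\ref{thm:main} combines Theorems~\ref{thm:upper} and \ref{thm:lower}. The corollaries are deduced at the end of Section~\ref{sec:sharp}.

\section{Norms of Strassen's tensor}

We say that $p,q,r$ \emph{carry} the dimensions $m,l,n$ respectively, as in the diagram in \eqref{eq:norm}. The symmetries below are those of \cite{ZFL}, with each dimension moved along with its exponent.

\begin{lemma}\label{lem:simple}
Let $p,q,r\in[1,\infty]$.
\begin{enumerate}[\upshape(i)]
\item The norm $\|\mu_{l,m,n}\|_{p,q,r}$ is nondecreasing in each dimension, and
\[
\|\mu_{l,m,n}\|_{p,q,r}=\|\mu_{n,l,m}\|_{q,r,p}=\|\mu_{l,n,m}\|_{r^*,q^*,p^*}.
\]
\item If $E,F$ are two of the three spaces in \eqref{eq:norm}, then $\|\mu_{l,m,n}\|_{p,q,r}\le\rho(E^*,F)$.
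\item $\|\mu_{l,m,n}\|_{q,q,r}=\rho(\ell_{q^*}^{\min(l,m)},\ell_r^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), pad the matrices with zeros, rotate the product, or transpose it. By the duality of the injective and projective norms, $\rho(E^*,F)$ is the maximum of $|\tr(BA)|$ over contractions $A:E\to F$ and $B:F\to E$. Multiplying two of the three factors gives (ii). Taking $X$ to be a padded identity matrix gives the reverse inequality needed in (iii).
\end{proof}

For vectors $z_1,\dots,z_k$, let $S(z)=(\sum_i|z_i|^2)^{1/2}$, computed coordinatewise. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. Comparing moments in each coordinate gives the standard inequalities
\begin{alignat}{2}
\Bigl(\sum_i\|z_i\|_u^u\Bigr)^{1/u}\le\|S(z)\|_u&\le\max_{\varepsilon}\Bigl\|\sum_i\varepsilon_iz_i\Bigr\|_u,&\qquad&2\le u\le\infty,\label{eq:cotype}\\
\E\Bigl\|\sum_i\varepsilon_iz_i\Bigr\|_u^u&\le\sum_i\|z_i\|_u^u,&&1\le u\le2,\label{eq:type}
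\end{alignat}
with the usual reading when $u=\infty$. The first of these settles one case exactly.

\begin{lemma}\label{lem:exact}
Let $2<p,q\le r\le\infty$ and $u=\min(p,q)$. Then $\|\mu_{l,m,n}\|_{p,q,r}\ge d^{1-1/u+1/r}$. Equality holds if $d$ is carried by an exponent equal to $r$.
\end{lemma}

\begin{proof}
Three copies of $I_d$ give the inequality. In the stated case, the trace of a product of three contractions equals $\tr(BA)$ for contractions $A:\ell_r^d\to\ell_u$ and $B:\ell_u\to\ell_r^d$. By H\"older's inequality and \eqref{eq:cotype},
\[
|\tr(BA)|\le\sum_{i=1}^d\|Ae_i\|_u\le d^{1-1/u}\,d^{1/r}.\qedhere
\]
\end{proof}

\section{An improved Grothendieck--H\"older inequality}

Given $a_1,\dots,a_d\in\F^n$, let $a_{[j]}\in\R^n$ be the vector whose $k$th coordinate is the $j$th largest of $|a_1(k)|,\dots,|a_d(k)|$. Clearly
\begin{equation}\label{eq:rearr}
\|a_{[j]}\|_r\le j^{-1/r}\Bigl(\sum_i\|a_i\|_r^r\Bigr)^{1/r},\qquad
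\|a_{[j]}\|_r\le j^{-1/2}\|S(a)\|_r .
\end{equation}
We will also use the elementary estimate
\begin{equation}\label{eq:sum}
\sum_{j=1}^\infty j^{\gamma-1}\min\bigl\{(s/j)^{1/r},(s/j)^{1/2}\bigr\}\le C_{\gamma,r}\, s^{\gamma},
\qquad s\ge1,\quad 1/r<\gamma<1/2 .
\end{equation}
The random selection in the next lemma and the exhaustion argument in Theorem~\ref{thm:upper} are finite versions of devices from the factorization theory of Nikishin, Maurey, and Pisier; see \cite{Pisier}.

\begin{lemma}\label{lem:select}
Let $2<p<\infty$ and $2<r\le\infty$. Suppose that $\|M\|_{r,p}\le1$ and $\|\phi_i\|_{p^*}\le1$ for $i=1,\dots,d$. Then, for all $a_1,\dots,a_d\in\F^n$,
\[
\sum_{i=1}^d|\phi_i^\tp Ma_i|\le2d^{1/p^*}\sum_{j=1}^d j^{1/p-1}\|a_{[j]}\|_r .
\]
\end{lemma}

\begin{proof}
Let $b_i=M^\tp\phi_i$ and fix $j$. Form a random set $I$ by including each index independently with probability $1/j$. For each coordinate $k$, with probability at least $1/2$ the set $I$ contains one of the $j$ indices with the largest $|b_i(k)|$. Also, $\E_\varepsilon|\sum_{i\in I}\varepsilon_ib_i(k)|\ge\max_{i\in I}|b_i(k)|$. Thus $b_{[j]}\le2\,\E|\sum_{i\in I}\varepsilon_ib_i|$ coordinatewise. Since $\|M^\tp\|_{p^*,r^*}\le1$, \eqref{eq:type} gives
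\[
\|b_{[j]}\|_{r^*}\le2\,\E\Bigl\|\sum_{i\in I}\varepsilon_i\phi_i\Bigr\|_{p^*}\le2(\E|I|)^{1/p^*}=2(d/j)^{1/p^*}.
\]
By the rearrangement inequality in each coordinate and H\"older's inequality,
\[
\sum_i|b_i^\tp a_i|\le\sum_j b_{[j]}^\tp a_{[j]}\le\sum_j\|b_{[j]}\|_{r^*}\|a_{[j]}\|_r.\qedhere
\]
\end{proof}

The critical density enters through the following lemma.

\begin{lemma}\label{lem:profile}
Let $2<q<r\le\infty$ and $d\le n$. Suppose that $a_1,\dots,a_d\in\F^n$ satisfy
\begin{equation}\label{eq:restricted}
\Bigl\|\sum_{i\in I}c_ia_i\Bigr\|_r\le|I|^{1/q}\qquad\text{for all } I\subseteq\{1,\dots,d\}\text{ and all }|c_i|\le1.
\end{equation}
Then, for $1/r<\gamma<1/2$,
\[
\sum_{j=1}^dj^{\gamma-1}\|a_{[j]}\|_r\le C_{\gamma,r}\, d^\gamma\,\delta_{q,r}(d,n)^{\gamma-1/r}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate $k$. In \eqref{eq:restricted}, take the $j$ indices with the largest $|a_i(k)|$ and align their phases. This gives $j\,a_{[j]}(k)\le j^{1/q}$. Together with \eqref{eq:rearr} and \eqref{eq:cotype}, we get
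\[
\|a_{[j]}\|_r\le\min\bigl\{(d/j)^{1/r},\ d^{1/q}j^{-1/2},\ n^{1/r}j^{-1/q^*}\bigr\}.
\]
The first bound meets the second at $j=d^{1-\bar q/\bar r}$ and the third at $j=(n/d)^{q^*/(r-q^*)}$. The smaller of these two numbers is $s=d\,\delta_{q,r}(d,n)$. As $1/q^*>1/2$, it follows that
\[
\|a_{[j]}\|_r\le(d/s)^{1/r}\min\bigl\{(s/j)^{1/r},(s/j)^{1/2}\bigr\}.
\]
Now apply \eqref{eq:sum}.
\end{proof}

\begin{theorem}\label{thm:upper}
The upper bounds in Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Let $X,Y,M$ be contractions between the spaces in \eqref{eq:norm}. Lemma~\ref{lem:exact} proves (i) if $d=n$, if $d=l$ and $q=r$, or if $d=m$ and $p=r$. The rest of (i) is covered by the first two cases below.

\smallskip
\textsc{Case I:} $d=l$ and $p\le q<r$. Put $a_i=Ye_i$ and $\phi_i=X^\tp e_i$. Then $\tr(XMY)=\sum_i\phi_i^\tp Ma_i$, we have $\|\phi_i\|_{p^*}\le1$, and \eqref{eq:restricted} holds. Lemmas~\ref{lem:select} and \ref{lem:profile} with $\gamma=1/p$ give
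\[
|\tr(XMY)|\lesssim d\,\delta_{q,r}(d,n)^{1/p-1/r}.
\]

\smallskip
\textsc{Case II:} $d=m$ and $q\le p<r$. For $k\le d$, let
\[
\Phi(k)=k^{1-1/q+1/p}\,\delta_{q,r}(k,n)^{1/p-1/r}.
\]
Call $I\subseteq\{1,\dots,d\}$ \emph{heavy} if some vector $z$ supported on $I$ satisfies $\|z\|_\infty\le1$ and $\|Xz\|_q^q>2d^{q/p-1}|I|$. Take a maximal family of disjoint heavy sets, with witnesses $z_1,z_2,\dots$ and union $H$. By \eqref{eq:cotype},
\[
2d^{q/p-1}|H|\le\sum_k\|Xz_k\|_q^q\le d^{q/p},
\]
so $|H|\le d/2$. Put $a_i=2^{-1/q}d^{1/q-1/p}\,YXe_i$ for $i\notin H$ and $a_i=0$ for $i\in H$. These vectors satisfy \eqref{eq:restricted} by maximality. The two lemmas, with $\phi_i=e_i$, give
\[
\sum_{i\notin H}|e_i^\tp MYXe_i|\lesssim\Phi(d).
\]
The sum of the remaining diagonal entries is the trace of a product of three contractions, with $m$ replaced by $|H|$. Repeating the argument, we obtain $|\tr(MYX)|\lesssim\sum_{j\ge0}\Phi(d_j)$ for a finite sequence of positive integers $d_j\le2^{-j}d$.

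By \eqref{eq:delta}, $k\,\delta_{q,r}(k,n)\le(d/k)^{q^*/(r-q^*)}\,d\,\delta_{q,r}(d,n)$. Moreover $(1/p-1/r)\,q^*/(r-q^*)\le1/r$, because $1/p<1/q^*$. Hence $\Phi(k)\le(k/d)^{1/q^*}\Phi(d)$, and $\sum_j\Phi(d_j)\lesssim\Phi(d)$. This completes (i).

\smallskip
\textsc{Case III:} $d=l$ and $q<p$. By Lemma~\ref{lem:simple}, the norm is at most $\|\mu_{l,l,n}\|_{q,q,r}$. So (ii) follows from Case~I.

\smallskip
\textsc{Case IV:} $d=m$ and $p<q\le r<\infty$. Put
\[
\theta=\bar p/\bar r\in(0,1),\qquad \gamma=\theta/q+(1-\theta)/2\in(1/q,1/2),
\]
and note that $1/p=\theta/r+(1-\theta)/2$. We claim that, for all $a_1,\dots,a_d\in\F^n$,
\begin{equation}\label{eq:interp}
\sum_{i=1}^d|e_i^\tp Ma_i|\lesssim d^{1-\gamma}Q^\theta B^{1-\theta},\qquad
Q=\Bigl(\sum_i\|a_i\|_r^q\Bigr)^{1/q},\quad B=\|S(a)\|_r .
\end{equation}
For a set $I$ of indices, let $R=(\sum_{i\in I}\|a_i\|_r^r)^{1/r}$. Then $R\le B$, and we may assume $R>0$. Apply Lemma~\ref{lem:select} to this subfamily, and use \eqref{eq:rearr} and \eqref{eq:sum} with $s=(B/R)^{1/\bar r}$. We get
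\[
\sum_{i\in I}|e_i^\tp Ma_i|\lesssim|I|^{1/p^*}R\,s^{1/p-1/r}=|I|^{1/p^*}R^\theta B^{1-\theta}.
\]
Now rank the indices by decreasing $\|a_i\|_r$, and let $I$ consist of those with rank in $[k,2k)$. Then $|I|\le k$ and $R\le k^{1/r-1/q}Q$. Since $1/p^*+\theta(1/r-1/q)=1-\gamma>0$, summing over $k=1,2,4,\dots$ proves \eqref{eq:interp}.

Let $f_i=Xe_i\in\F^l$. For $j=1,2,4,\dots$ up to $d$, define $f_i^j$ by keeping the coordinate $f_i(k)$ if its modulus has rank in $[j,2j)$ among $|f_1(k)|,\dots,|f_d(k)|$, and replacing it by zero otherwise. Ties are broken in any fixed way. Then $f_i=\sum_jf_i^j$, and
\[
\Bigl(\sum_i\|f_i^j\|_q^q\Bigr)^{1/q}\le j^{1/q}\|f_{[j]}\|_q,\qquad \|S(f^j)\|_q\le j^{1/2}\|f_{[j]}\|_q .
\]
Khintchine's inequality, used once in each direction, gives
\[
\|S(Yf^j)\|_r\lesssim\E\Bigl\|\sum_i\varepsilon_iYf_i^j\Bigr\|_r\le\E\Bigl\|\sum_i\varepsilon_if_i^j\Bigr\|_q\lesssim\|S(f^j)\|_q .
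\]
Apply \eqref{eq:interp} to $a_i=Yf_i^j$ and sum over $j$. Since $\|f_{[j]}\|_q$ is nonincreasing in $j$,
\[
|\tr(MYX)|\lesssim d^{1-\gamma}\sum_{j=1,2,4,\dots}j^\gamma\|f_{[j]}\|_q
\lesssim d^{1-\gamma}\sum_{j=1}^dj^{\gamma-1}\|f_{[j]}\|_q
\lesssim d\,\delta_{p,q}(d,l)^{\gamma-1/q}.
\]
The last step is Lemma~\ref{lem:profile} with $(p,q,l)$ in place of $(q,r,n)$. Finally, $\gamma-1/q=(1-\theta)\bar q=(\bar q/\bar r)(1/p-1/r)$, which proves (iii).
\end{proof}

\section{Sparse sign matrices}

All our examples are real. They also serve over $\mathbb C$, since complexification increases an operator norm by a factor of at most $2$. Let $L_u^N$ be $\R^N$ with the norm $\|f\|_{L_u}=N^{-1/u}\|f\|_u$, which is nondecreasing in $u$. Rescaling the norm of one of the three spaces does not change the quotient in \eqref{eq:norm}, so we may use $L_u^N$ in place of $\ell_u^N$. For $V\in\R^{N\times k}$, we write $V^\dagger=V^\tp/N$ for the adjoint of $V:\ell_2^k\to L_2^N$.

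We call $V$ a \emph{$\delta$-frame} if, for all $x$ and $i$,
\[
\|Vx\|_{L_2}\lesssim\|x\|_2,\qquad \|Ve_i\|_{L_2}\gtrsim1,\qquad\|Ve_i\|_{L_1}\lesssim\delta^{1/2}.
\]
In that case $\tr(V^\dagger V)\gtrsim k$, and
\begin{equation}\label{eq:adjoint}
\|V^\dagger f\|_u\lesssim\delta^{\bar u}\|f\|_{L_u},\qquad 2\le u\le\infty .
\end{equation}
Indeed, the first and third conditions give \eqref{eq:adjoint} for $u=2$ and $u=\infty$, and the Riesz--Thorin theorem gives the rest.

The next proposition is the main construction. Dense random sign matrices were analyzed by Bennett, Goodman, and Newman \cite{BGN}. We need a sparse matrix, with no logarithmic loss in its norm or in its number of rows. The dyadic counting is in the spirit of Kahn and Szemer\'edi \cite{FKS}.

\begin{proposition}\label{prop:sparse}
Let $2<q\le r\le\infty$, $d\le n$, and $\delta=\delta_{q,r}(d,n)$. There is a $\delta$-frame $V\in\R^{N\times d'}$, with $N\le n$ and $d/2\le d'\le d$, such that
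\[
\|Vx\|_{L_r}\lesssim\delta^{-\bar r}\|x\|_q\qquad\text{for all }x.
\]
\end{proposition}

\begin{proof}
Let $s=\delta d\ge1$. If $s$ is below any given constant, then $V=\sqrt d\,I_d$ works. We may therefore assume that $s$ is large, and in particular that $q<r<\infty$. Put
\[
\nu=\bar q/\bar r\in(0,1),\qquad h=\lfloor s^{1/(1-\nu)}\rfloor,\qquad\eta=s/h,\qquad N_0=\lfloor s^{r/q^*}/\eta\rfloor,\qquad D=\eta N_0 .
\]
Then $h\le d$ by \eqref{eq:delta}, and
\begin{equation}\label{eq:balance}
\eta\asymp h^{-\nu},\qquad D^{1/r}\asymp s^{1/q^*},\qquad D\ge s.
\end{equation}
Each of $h$, $N_0$, and $1/\eta$ is comparable to a fixed positive power of $s$.

Let $A\in\R^{N_0\times h}$ have independent entries, equal to $1$ and to $-1$ with probability $\eta/2$ each, and to $0$ otherwise. We will show that with positive probability it has the following properties.
\begin{enumerate}[\upshape(a)]
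\item Each row has at most $2s$ nonzero entries, and each column has between $D/2$ and $2D$.
\item $\|A\|_{2,2}\lesssim D^{1/2}$.
\item $\|A\|_{q,r}\lesssim D^{1/r}$.
\end{enumerate}
By Chernoff's bound, (a) fails with probability at most $2(N_0+h)e^{-s/8}$. Seginer's theorem \cite{Seginer} says that, for a matrix with independent identically distributed centered entries, $\E\|A\|_{2,2}$ is at most an absolute constant times the expected largest Euclidean norm of a row or column. Hence $\E\|A\|_{2,2}\lesssim D^{1/2}$, and (b) holds with probability at least $3/4$.

For (c), let $j\le h$ and $v\le N_0$ range over $1,2,4,\dots$. Let $F(j,v)$ be the maximum of $y^\tp Ax$ over $\{0,\pm1\}$-vectors $x$ and $y$ with exactly $j$ and $v$ nonzero entries. In a unit vector of $\ell_q^h$, the entries whose moduli have rank in $[j,2j)$ number at most $j$, and each has modulus at most $j^{-1/q}$. Decomposing unit vectors of $\ell_q^h$ and $\ell_{r^*}^{N_0}$ in this way and using convexity, we get
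\begin{equation}\label{eq:dyadic}
\|A\|_{q,r}\le\sum_{j,v}j^{-1/q}v^{-1/r^*}F(j,v).
\end{equation}
Put
\[
W=\eta jv,\qquad H=j\log(2eh/j)+v\log(2eN_0/v)\lesssim(j+v)\log s .
\]
There are at most $e^H$ pairs $(x,y)$, and each satisfies $\E\exp(\lambda y^\tp Ax)\le\exp(W(\cosh\lambda-1))$. For any $\lambda=\lambda(j,v)>0$ fixed in advance, the inequality
\begin{equation}\label{eq:chernoff}
\lambda F(j,v)\le W(\cosh\lambda-1)+2H
\end{equation}
thus fails with probability at most $e^{-H}\le(2e)^{-j-v}$. These probabilities sum to less than $1/16$. So some $A$ satisfies (a), (b), and \eqref{eq:chernoff} for all $j,v$, with the values of $\lambda$ chosen below. By (a) we also have $F(j,v)\le2\min(sv,Dj)$. Let
\[
G(j,v)=\min(j,sv)+\min(v,Dj)\ge\min(j+v,sv,Dj).
\]

If $\min(j,v)\le\eta^{-\nu}$, choose $\lambda=(1-\nu)\log(1/\eta)\asymp\log s$. Then $We^\lambda\le j+v$, so \eqref{eq:chernoff} gives $F(j,v)\lesssim j+v$. Therefore
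\begin{equation}\label{eq:small}
F(j,v)\lesssim G(j,v).
\end{equation}
If $\min(j,v)>\eta^{-\nu}$, choose $\lambda=\min(1,\sqrt{H/W})$. Then \eqref{eq:chernoff} gives $F(j,v)\lesssim H+\sqrt{WH}$. Therefore
\begin{equation}\label{eq:large}
F(j,v)\lesssim G(j,v)\log s+v\sqrt{\eta j\log(2eN_0/v)}+j\sqrt{\eta v\log(2eh/j)}.
\end{equation}

We insert these bounds in \eqref{eq:dyadic}. For every $w\ge1$, summing geometric series gives
\[
\sum_{j,v\ge w}j^{-1/q}v^{-1/r^*}G(j,v)
\lesssim\sum_{v\ge w}(sv)^{1/q^*}v^{-1/r^*}+\sum_{j\ge w}(Dj)^{1/r}j^{-1/q}
\lesssim D^{1/r}w^{1/r-1/q}.
\]
Taking $w=1$ handles \eqref{eq:small}. Taking $w=\eta^{-\nu}$ handles the first term of \eqref{eq:large}, because a negative power of $s$ absorbs $\log s$. By \eqref{eq:balance}, the second term of \eqref{eq:large} contributes at most a constant times
\[
\eta^{1/2}h^{\bar q}N_0^{1/r}=\eta^{\bar r}h^{\bar q}D^{1/r}\asymp D^{1/r}.
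\]
The third term is summed only over $v>\eta^{-\nu}$, so it contributes at most a constant times
\[
\eta^{1/2}h^{1/q^*}\eta^{\nu\bar r}=(\eta h)^{1/q^*}=s^{1/q^*}\asymp D^{1/r}.
\]
This proves (c).

Now let $k=\lfloor d/h\rfloor$, $d'=kh$, and $N=kN_0$. Then $d/2\le d'\le d$ and $D/N=s/d'\asymp\delta$. Also $N\le d\,s^{r/q^*-1}\le n$ by \eqref{eq:delta}. Let $V$ be $(N/D)^{1/2}$ times the block diagonal matrix with $k$ copies of $A$. By (a) and (b), it is a $\delta$-frame. Since $q\le r$, the block diagonal matrix has the same $(q,r)$-norm as $A$. So (c) gives $\|Vx\|_{L_r}\lesssim(N/D)^{\bar r}\|x\|_q$.
\end{proof}

Parts (ii) and (iii) need a second frame, for which we can afford more rows. It is Rosenthal's embedding \cite{Rosenthal}, discretized by Schechtman's sampling argument \cite{Schechtman}.

\begin{lemma}\label{lem:rosenthal}
Let $2<u<\infty$ and $1/d\le\delta\le1$. There is a $\delta$-frame $U\in\R^{N\times d}$, with $N\le\lceil d^{1+u/2}\rceil$, such that $U^\dagger U\succeq\frac12I$ and
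\begin{equation}\label{eq:rosenthal}
\|Ux\|_{L_u}\lesssim\|x\|_2+\delta^{-\bar u}\|x\|_u\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
For bounded $d$, take $U=\sqrt d\,I_d$. Otherwise let $N=\lceil d^{1+u/2}\rceil$ and $t=\lceil1/\delta\rceil\le d$. Take $\lceil d/t\rceil$ blocks of $t$ coordinates. Independently in each block, place one entry $\pm\sqrt t$, with uniformly random position and sign. Let $g$ consist of the first $d$ coordinates. Then $\E gg^\tp=I$ and $\|g\|_2^2\le2d$. Let the rows of $U$ be $N$ independent copies of $g^\tp$.

In the Frobenius norm, $\E\|U^\dagger U-I\|_F^2\le4d^2/N$, which tends to zero. So for large $d$ we have $\frac12I\preceq U^\dagger U\preceq\frac32I$ with probability at least $3/4$. On this event $U$ is a $\delta$-frame, since $\|Ue_i\|_{L_1}=t^{-1/2}\|Ue_i\|_{L_2}^2$.

Rosenthal's inequality states that independent centered variables satisfy
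\[
\E\Bigl|\sum_i\zeta_i\Bigr|^u\lesssim\Bigl(\sum_i\E\zeta_i^2\Bigr)^{u/2}+\sum_i\E|\zeta_i|^u .
\]
Let $x$ be in the unit ball of the norm on the right of \eqref{eq:rosenthal}, and put $Z=|g^\tp x|^u$. Applying the inequality to the blocks gives $\E Z\le C$, with $C$ depending only on $u$. Also $Z\le B\coloneqq(2d)^{u/2}$, so $\E e^{Z/B}\le e^{2C/B}$. Hence
\[
\mathbb P\bigl(\|Ux\|_{L_u}^u>\Lambda\bigr)\le\exp\bigl(-(\Lambda-2C)N/B\bigr)\le20^{-d}
\]
for a suitable $\Lambda$ depending only on $u$. The unit ball has a $\frac12$-net with at most $5^d$ points. So \eqref{eq:rosenthal} also holds with probability at least $3/4$.
\end{proof}

\section{Sharpness of the improved inequality}\label{sec:sharp}

\begin{theorem}\label{thm:lower}
The lower bound in Theorem~\ref{thm:main}\textup{(i)} holds for all $l,m,n$. The lower bounds in \textup{(ii)} and \textup{(iii)} hold under the conditions stated there.
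\end{theorem}

\begin{proof}
We use a matrix $V$ from Proposition~\ref{prop:sparse}, which has $d'\ge d/2$ columns. Where a matrix $U$ from Lemma~\ref{lem:rosenthal} appears, we keep only its first $d'$ columns. In each example the trace is $\tr(V^\dagger V)$ or $\tr(U^\dagger UV^\dagger V)\ge\frac12\tr(V^\dagger V)$, and so is at least a constant times $d$. It remains to bound the three operator norms. Unused dimensions are filled with zeros.

\smallskip
\textsc{Part} (i). Let $\delta=\delta_{q,r}(d,n)$, and take
\[
\ell_p^{d'}\xrightarrow{\;I\;}\ell_q^{d'}\xrightarrow{\;V\;}L_r^N\xrightarrow{\;V^\dagger\;}\ell_p^{d'} .
\]
By Proposition~\ref{prop:sparse} and \eqref{eq:adjoint}, the norms are at most constant multiples of $d^{\max(0,1/q-1/p)}$, $\delta^{-\bar r}$, and $\delta^{\bar p}$. Since $\bar r-\bar p=1/p-1/r$, the bound follows.

\smallskip
\textsc{Part} (ii). Keep the same $\delta$ and $V$. If $m\ge n$, take
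\[
L_p^N\xrightarrow{\;V^\dagger\;}\ell_q^{d'}\xrightarrow{\;V\;}L_r^N\xrightarrow{\;I\;}L_p^N .
\]
If $m\ge d^{1+p/2}$, let $U$ be the $\delta$-frame of Lemma~\ref{lem:rosenthal} for $u=p$. It has $N'\le m$ rows. Take
\[
L_p^{N'}\xrightarrow{\;U^\dagger\;}\ell_q^{d'}\xrightarrow{\;V\;}L_r^N\xrightarrow{\;UV^\dagger\;}L_p^{N'} .
\]
By \eqref{eq:rosenthal} and \eqref{eq:adjoint},
\[
\|UV^\dagger f\|_{L_p}\lesssim\|V^\dagger f\|_2+\delta^{-\bar p}\|V^\dagger f\|_p\lesssim\|f\|_{L_p}\le\|f\|_{L_r}.
\]
In both diagrams the norms are at most constant multiples of $\delta^{\bar q}$, $\delta^{-\bar r}$, and $1$. The quotient is therefore at least a constant times $d\,\delta^{1/q-1/r}$.

\smallskip
\textsc{Part} (iii). Here the two frames have different densities. Let $\delta=\delta_{p,q}(d,l)$, and obtain $V$ from Proposition~\ref{prop:sparse} with $(p,q,l)$ in place of $(q,r,n)$. Let $\sigma=\delta^{\bar q/\bar r}\in[1/d,1]$, and let $U$ be the $\sigma$-frame of Lemma~\ref{lem:rosenthal} for $u=r$. They have $N\le l$ and $N'\le n$ rows. Take
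\[
\ell_p^{d'}\xrightarrow{\;V\;}L_q^N\xrightarrow{\;UV^\dagger\;}L_r^{N'}\xrightarrow{\;U^\dagger\;}\ell_p^{d'} .
\]
Since $\sigma^{-\bar r}=\delta^{-\bar q}$ and $\|x\|_r\le\|x\|_q$,
\[
\|UV^\dagger f\|_{L_r}\lesssim\|V^\dagger f\|_2+\delta^{-\bar q}\|V^\dagger f\|_q\lesssim\|f\|_{L_q}.
\]
The norms are thus at most constant multiples of $\sigma^{-\bar r}$, $1$, and $\sigma^{\bar p}$. The quotient is at least a constant times $d\,\sigma^{1/p-1/r}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
By Lemma~\ref{lem:simple}(iii), $\rho(\ell_{q^*}^l,\ell_r^n)=\|\mu_{l,l,n}\|_{q,q,r}$. Theorem~\ref{thm:main}(i) applies to this norm for all $l$ and $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Use Lemma~\ref{lem:simple}(i) to arrange that $2<p,q\le r$. This does not change $\alpha$ or $\beta$.

Suppose that $r<\infty$. The fixed dimension, which we now call $d$, may be carried by any of the three exponents. We denote that exponent by $u$. By monotonicity, we may take the other two dimensions as large as we like. Then the minimum in \eqref{eq:delta} is its first term, and the size conditions in (ii) and (iii) hold. Theorem~\ref{thm:main} gives the order $d^{1-\kappa}$, with $\kappa$ as follows.
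\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|l}
\text{position of }d&\text{part}&\kappa\\ \hline
d=n&\text{(i)}&\beta-\alpha\\
d=l,\ p\le q&\text{(i)}&(\bar q/\bar r)(\bar r-\bar p)\\
d=m,\ q\le p&\text{(i)}&\bar p-\bar q+(\bar q/\bar r)(\bar r-\bar p)\\
d=l,\ q<p&\text{(ii)}&(\bar q/\bar r)(\bar r-\bar q)\\
d=m,\ p<q&\text{(iii)}&(\bar p/\bar r)(\bar r-\bar p)
\end{array}
\]
In every row, $\kappa=\bar u(1-\alpha/\beta)$.

Suppose that $r=\infty$, so that $\delta_{u,r}(d,n)=1/d$ for every $u>2$. The lower bound is Lemma~\ref{lem:exact}. If Theorem~\ref{thm:main}(i) applies, it gives the upper bound. Otherwise $d$ is carried by $u=\min(p,q)$. Then Lemma~\ref{lem:simple}(ii) and Corollary~\ref{cor:rho} bound the norm by $\rho(\ell_{u^*}^d,\ell_\infty^n)\lesssim d^{1-1/u}=d^{1-(\beta-\alpha)}$.
\end{proof}

\section{Conclusion}

Identity and Hadamard matrices suffice to show that Grothendieck's inequality is unique among the $(p,q,r)$-norm inequalities. For exponents on one side of $2$, we have found the rate at which the others fail, outside the window \eqref{eq:window}, by using sign matrices of an intermediate density.

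Inside the window, the norm lies between the expression in Theorem~\ref{thm:main}(i) and the one in (ii) or (iii), up to constants. We do not know its order there. Our examples for (ii) and (iii) choose the two frames independently, and it would be interesting to know whether correlated choices do better when both frames must have few rows.

\end{document}
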